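# DIFFUSIONS FOR GLOBAL OPTIMIZATION ON A CUBE: A PROOF BY THE MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U:[0,1]^n\to R$ be twice continuously differentiable, with zero normal derivative at the boundary. Let $x_t$ solve $dx_t=-\nabla U(x_t)\,dt+\sqrt{2T(t)}\,dw_t$, with reflection, where $T(t)=c/\log(2+t)$. Geman and Hwang proved that, for large $c$, the law of $x_t$ converges weakly to the zero-temperature limit of the Gibbs distributions, whenever that limit exists. We give a short proof. It starts from the forward equation and applies the second derivative test to one explicit function of two points. For $c>\frac12\sqrt n\,\max|\nabla U|$, it shows that the ratio of the density of $x_t$ to the Gibbs density at temperature $T(t)$ tends to one uniformly.

**Key words.** global optimization, simulated annealing, reflected diffusion, maximum principle

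**AMS subject classifications.** 60J60, 35B50

**1. Introduction.** Gradient descent on a function $U$ can be trapped by any local minimum. Simulated annealing [11] addresses this by adding noise and then slowly withdrawing it. In continuous variables the procedure is

$$dx_t=-\nabla U(x_t)\,dt+\sqrt{2T(t)}\,dw_t, \tag{1.1}$$

where $w$ is a standard Brownian motion and $T(t)\downarrow0$. At a fixed temperature $T$ the equilibrium density $\pi_T$ is proportional to $e^{-U/T}$, and for small $T$ most of its mass lies near the global minima. The question is whether the law of $x_t$ keeps up with the moving equilibrium $\pi_{T(t)}$.

Geman and Hwang [8] settled this for the process reflected in the unit cube. They assume conditions (A) and (B) of § 2 and take $T(t)=c/\log(2+t)$ with $c$ large. Their proof has two parts. Girsanov's formula gives a lower bound on the transition density, so that the starting point is forgotten. An $L^2$ estimate then shows that a process started in equilibrium at a late time stays near equilibrium.

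The later proofs known to us follow two routes. The first freezes the temperature on long intervals, proves that the frozen process mixes, and bounds the error caused by freezing. See Chiang, Hwang and Sheu [3], Bras and Pagès [2], and Wang and Zhu [17]. The second uses functional inequalities, as in Holley, Kusuoka and Stroock [9] and Miclo [14]. These works also treat other state spaces or obtain better constants.

For the theorem of [8] itself, the shortest earlier argument we know is the $L^2$ estimate used alone, started at a time when the density is bounded (compare [9] and Fournier and Tardif [6, Lemma 13]). Let $h$ be the density of $x_t$ relative to $\pi_{T(t)}$. One differentiates the variance of $h$ using the forward equation, integrates by parts, invokes the Poincaré inequality for the cube, and transfers that inequality to the Gibbs measure. The resulting differential inequality must then be integrated.

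Our proof keeps only the forward equation. We write down a function $\phi(t,r)$ that tends to zero, and check by calculus that $h(t,x)-h(t,y)$ can never reach $\phi(t,|x-y|)$. This one comparison accounts for both the starting point and the changing temperature. It needs no functional inequality, change of measure, lower bound on the density, or mixing estimate, and there is no differential inequality to integrate.

Comparing a solution at two points is an established device, due to Kruzhkov [12] and developed by Ishii and Lions [10]. Our use of it is closest to that of Andrews and Clutterbuck [1]. Porretta [15] applies it to convergence to equilibrium for Fokker–Planck equations. As Porretta and Priola [16] explain, it is the analytic counterpart of coupling, here the reflection coupling of Lindvall and Rogers [13]. Concave functions of the distance are a standard tool in that setting (see Eberle [5]). Our contribution is to apply the device directly to the ratio $h$, with a comparison function that absorbs the cooling.

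**2. Statement of result.** Write $Q=[0,1]^n$. For $T>0$, let $\pi_T$ denote both the Gibbs distribution on $Q$ and its density,

$$\pi_T(x)=e^{-U(x)/T}\Big/\int_Q e^{-U(y)/T}\,dy,$$

and put $\pi^t=\pi_{T(t)}$. The hypotheses are those of [8]:

(A) $U$ is the restriction of a $C^2$ function on a neighborhood of $Q$, and its normal derivative vanishes on each face of $Q$.

(B) As $T\to0$, $\pi_T$ converges weakly to a distribution $\pi_0$.

Reflection is also defined as in [8], by folding. Let $F:R^n\to Q$ be given by $F(z)_k=\operatorname{dist}(z_k,2Z)$, where $Z$ is the set of integers. The map $F$ fixes each point of $Q$ and does not increase distances. Call a function $g$ on $R^n$ *symmetric* if $g=g\circ F$, or equivalently if $g$ is invariant under reflection in every hyperplane $z_k=j$, $j\in Z$. We identify each function on $Q$ with its symmetric extension.

Reflection in a face changes only the sign of the normal component of $\nabla U$, which is zero on that face by (A). The extended $U$ therefore has a bounded Lipschitz gradient. Hence (1.1) has a unique solution $\hat x_t$ in $R^n$ from each starting point in $Q$, and the reflected process is $x_t=F(\hat x_t)$.

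Let $L=\max_Q|\nabla U|$.

**THEOREM.** *Suppose that* (A) *and* (B) *hold, and let $T(t)=c/\log(2+t)$ with $c>L\sqrt n/2$. Then*

$$P(x_t\in\cdot\mid x_0=x)\xrightarrow{\ w\ }\pi_0\qquad\text{for every }x\in Q.$$

*More precisely, under* (A) *alone and for each starting point, $x_t$ has a continuous density $p(t,\cdot)$ for $t>1$, and*

$$\max_{y\in Q}\left|\frac{p(t,y)}{\pi^t(y)}-1\right|=O(t^{-\alpha})\qquad\text{whenever }\ 0<\alpha<1-\frac{L\sqrt n}{2c}. \tag{2.1}$$

*Remarks.* (1) The first assertion is the theorem of [8], with an explicit value for "sufficiently large." This value is in general above the critical constant, which depends on the depths of the wells of $U$ (see [9]). The bound (2.1) is a by-product of the method. For earlier estimates of the annealing density, see Concordet [4].

(2) The same proof applies to any continuously differentiable schedule $T(t)\downarrow0$ for which $T'T^{-2}e^{c/T}$ is bounded for some $c>L\sqrt n/2$. The rate in (2.1) is then $e^{-\alpha c/T(t)}$. The changes are listed at the end of § 3. A remark in [8] gives a different condition for general schedules, in terms of the oscillation of $U$ rather than its gradient. We do not reprove that variant.

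**3. Proof of the theorem.** Fix the starting point and write $\tau=2+t$, so that $T=c/\log\tau$. Define

$$V(t,x)=-\partial_t\log\pi^t(x)=\frac1{c\tau}\Big(U(x)-\int_Q U\pi^t\Big).$$

The oscillation of $U$ is at most $L\sqrt n<2c$, so $|V|\le2/\tau$.

The following lemma is the usual forward equation $\partial_tp=\operatorname{div}(T\nabla p+p\nabla U)$, written for $h=p/\pi^t$. Here $\Delta$ is the Laplacian.

**LEMMA.** *For $t>1$, $x_t$ has density $h(t,\cdot)\pi^t$, where $h\in C^{1,2}((1,\infty)\times R^n)$ is symmetric in $x$ and*

$$\partial_th=T\Delta h-\nabla U\cdot\nabla h+Vh. \tag{3.1}$$

The lemma contains no estimate. We prove the theorem first, and then check that (A) provides the smoothness asserted in the lemma.

Take $\alpha$ as in (2.1), and set $\theta=(1-\alpha)/\sqrt n$ and $\kappa=4c\theta-2L$. The condition on $\alpha$ gives $\kappa>0$. For a constant $K\ge1$, let

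$$\phi(t,r)=K\tau^{-\alpha}\big(2-\tau^{-\theta r}\big),\qquad r\ge0.$$

This function increases with $r$ and lies between $K\tau^{-\alpha}$ and $2K\tau^{-\alpha}$. With primes denoting derivatives in $r$, we have for $0\le r\le\sqrt n$

$$\phi'=K\theta\,\tau^{-\alpha-\theta r}\log\tau\ \ge\ \frac{K\theta\log\tau}{\tau},\qquad T\phi''=-c\theta\,\phi',\qquad \partial_t\phi\ge-\frac{2K}\tau. \tag{3.2}$$

Fix $t_0>1$ with $\kappa\theta\log(2+t_0)>14$. Since $h(t_0,\cdot)$ is bounded, we can choose $K$ so that

$$h(t,x)-h(t,y)<\phi(t,|x-y|)\qquad\text{for all }x,y\in Q \tag{3.3}$$

holds at $t=t_0$. We claim that (3.3) holds for all $t\ge t_0$.

The claim proves the theorem. Indeed, $h(t,\cdot)$ has mean one under $\pi^t$, so (3.3), even with $\le$ in place of $<$, implies

$$\max_Q|h(t,\cdot)-1|\le2K\tau^{-\alpha}. \tag{3.4}$$

This is (2.1). It gives $Ef(x_t)-\int_Qf\pi^t\to0$ for every continuous $f$, and (B) then gives weak convergence to $\pi_0$.

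Suppose the claim is false. By compactness there is a first time $t>t_0$ at which equality holds in (3.3) for some $x,y\in Q$. Since $\phi>0$, we have $x\ne y$. Put $r=|x-y|$ and $e=(x-y)/r$. At this time the function

$$\Phi(\xi,\eta)=h(t,\xi)-h(t,\eta)-\phi(t,|\xi-\eta|)$$

is nonpositive on $Q\times Q$ and vanishes at $(x,y)$. Moreover $\Phi(\xi,\eta)\le\Phi(F(\xi),F(\eta))$, because $h$ is symmetric and $F$ does not increase distances. Thus $(x,y)$ maximizes $\Phi$ over all of $R^n\times R^n$.

The first derivatives of $\Phi$ vanish there, so

$$\nabla h(t,x)=\nabla h(t,y)=\phi'e.$$

Let $H=\nabla^2h(t,x)-\nabla^2h(t,y)$ be the difference of the Hessians. The second derivative test in a direction $(z,z)$, which preserves the distance between the points, gives $z\cdot Hz\le0$ for every $z$. In the direction $(e,-e)$ it gives $e\cdot He\le4\phi''$. Computing the trace of $H$ in an orthonormal basis containing $e$, we get

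$$\Delta h(t,x)-\Delta h(t,y)\le4\phi''.$$

Finally, (3.4) still holds at time $t$, so $|h|\le3K$ and $|Vh|\le6K/\tau$.

Since $t$ is the first time of equality, (3.1) and (3.2) now give

$$\begin{aligned}
0&\le\partial_th(t,x)-\partial_th(t,y)-\partial_t\phi\\
&\le4T\phi''+2L\phi'+\frac{12K}\tau+\frac{2K}\tau\\
&=-\kappa\phi'+\frac{14K}\tau\ \le\ \frac K\tau\,\big(14-\kappa\theta\log\tau\big)\ <\ 0.
\end{aligned}$$

This contradiction proves the claim and the theorem. ∎

*Proof of the lemma.* This is the standard duality argument. We use the classical theorem on the Cauchy problem (Friedman [7, Chap. 1, Theorems 10 and 12 and (6.12)]; for uniqueness, [7, Chap. 2, § 4]):

> On a compact time interval $[t_1,t_2]$, let $a(t)$ be positive and continuously differentiable. Let $b(t,x)$ and $v(t,x)$ be bounded, continuous, and Lipschitz in $x\in R^n$ uniformly in $t$. For each bounded continuous $f$, the problem
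> $$\partial_tg=a\Delta g+b\cdot\nabla g+vg,\qquad g(t_1,\cdot)=f,$$
> has exactly one bounded continuous solution that is $C^{1,2}$ for $t>t_1$. Moreover $g(t_2,x)=\int\Gamma(x,y)f(y)\,dy$, where $\Gamma$ is continuous, does not depend on $f$, and satisfies $|\Gamma(x,y)|\le Ce^{-|x-y|^2/C}$ for some finite $C$.

The size of $C$ plays no role. Write

$$\mathcal L_sg=T(s)\Delta g-\nabla U\cdot\nabla g=\frac{T(s)}{\pi^s}\operatorname{div}(\pi^s\nabla g).$$

Given $t>0$ and a bounded continuous $f$, the quoted theorem with time reversed provides a bounded solution of $\partial_su+\mathcal L_su=0$ on $[0,t)$ with $u(t,\cdot)=f$. By Itô's formula $u(s,\hat x_s)$ is a bounded martingale, so

$$Ef(\hat x_t)=Eu(s,\hat x_s),\qquad 0\le s\le t. \tag{3.5}$$

Taking $s=0$ and $t=1$ shows that $\hat x_1$ has a continuous density with Gaussian decay. Summing over the reflected copies of $Q$, we see that $x_1$ has a continuous density $p(1,\cdot)$ on $Q$.

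Let $h$ be the solution of (3.1) for $t>1$ with $h(1,\cdot)=p(1,\cdot)/\pi^1$. Take $t>1$ and a continuous symmetric $f$, and let $u$ be as above. The equations for $h$ and $u$ are invariant under the reflections, so by uniqueness both functions are symmetric. In particular, their normal derivatives vanish on the faces of $Q$. Since $\partial_s\pi^s=-V\pi^s$, we have for $1<s<t$

$$\frac d{ds}\int_Quh\,\pi^s=\int_Q(u\mathcal L_sh-h\mathcal L_su)\,\pi^s=T(s)\int_Q\operatorname{div}\big(\pi^s(u\nabla h-h\nabla u)\big)=0.$$

Letting $s$ tend to $t$ and to $1$, and using (3.5), we obtain

$$\int_Qf\,h(t,\cdot)\,\pi^t=\int_Qu(1,\cdot)\,p(1,\cdot)=Eu(1,x_1)=Ef(x_t).$$

Hence $h(t,\cdot)\pi^t$ is the density of $x_t$. ∎

For the schedules of Remark (2), put $\tau=e^{c/T(t)}$ in place of $2+t$. Then $T=c/\log\tau$ as before, $\tau$ increases to infinity, and $0\le d\tau/dt\le M$ for some $M$. Both $V$ and $\partial_t\phi$ acquire the factor $d\tau/dt$, so the proof applies with $14M$ in place of $14$.
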